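# DATA PREPROCESSING THAT TURNS NEAR-BAYES ACCURACY INTO NEAR-OPTIMAL FAIRNESS FOR EVERY FEATURE MAP, GIVEN A REFERENCE BATCH

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

Soen, Husain and Nock (2020) proposed to debias a data distribution once, so that any accurate learner trained on it would predict fairly. Known corrections that achieve this at optimal accuracy are tuned to one set of features, yet a learner may drop or compress columns. On a finite domain, we show that two nested sets of columns can already defeat every such correction.

The goal becomes attainable when each record carries a batch of unrelated rows. Consider binary labels, finitely many groups, and any Lipschitz objective of the groups' true and false positive rates. We give one preprocessor, depending on the population only through its group–label frequencies, that serves *every* feature map at once. Any predictor close enough to the Bayes error for its own features nearly optimises the objective on the *true* population, with high probability over a reference batch. For fixed frequencies, the batch size and required accuracy are exponential in a polynomial of the precision. The bounds become polynomial for least-squares scores under linear fairness constraints. When the features have a density and the learner only selects columns, a population-dependent distribution needs no batch and only polynomial, dimension-free accuracy. These results are information-theoretic.

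## 1 Introduction

Preprocessing is attractive because fairness is handled once, by whoever publishes the data. Soen et al. [2020] state what it should deliver:

$$\text{fair data}+\text{accurate model}\ \Rightarrow\ \text{fair prediction}.$$

They give a version for equal opportunity when the false negative rate is small. They then suggest building repositories from which any accuracy-driven algorithm would obtain predictions that are both accurate and fair.

The obstacle is that the publisher does not know what the learner will look at. The learner may select columns, use the leaves of a tree, or train an encoder. One feature map may favour the first group and another the second, so the two need opposite corrections. Both nevertheless train on the same labels.

**Our contribution** is to show that one dataset can apply a different correction to each feature map, without knowing which map is used. We attach to each record a *context*, made of independent rows and checksums of hidden bits correlated with those rows' groups and labels. Whether a checksum can be told from noise depends on how informative the learner's features are. We arrange the labels so that all corrections cancel in the learner's posterior, except one that suits its features.

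For binary labels and finitely many groups with known group–label frequencies, we prove the following.

- Without context, no distribution on the original domain works for all feature maps, even with two binary columns (Lemma 1).
- With context, one preprocessor works for all populations and all feature maps. Every predictor close enough to the Bayes error for its features is nearly fair and nearly as accurate as the best fair classifier on those features. The fairness criterion can be any constraint on true and false positive rates, convex or not. The constants are exponential but do not depend on the domain or the map (Theorem 4).
- For least-squares scores under linear constraints, the constants are polynomial when the number of groups is fixed (Theorem 5).
- If the features have a density, a distribution tailored to the population serves every nonempty set of columns without context. For a fixed number of groups its tolerance is polynomial, and it is independent of the dimension (Theorem 6).

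**Related work** Kamiran and Calders [2012], Calmon et al. [2017], Celis et al. [2020] and Soen et al. [2020] control fairness statistics of the data. Optimal fair classifiers solve cost-sensitive problems [Agarwal et al., 2018, Menon and Williamson, 2018], which leads to optimal preprocessing for a *given* set of features [Wei et al., 2021, Zeng et al., 2024]. The ideal distributions of Dutta et al. [2020] and Sharma et al. [2025] make the Bayes classifier on the full feature set fair. Other methods transform the features themselves [Feldman et al., 2015, Sohn et al., 2026]. Lechner et al. [2021] show that one representation cannot be fair for all tasks; we fix the task and vary the representation. We know of no earlier preprocessor that attains the fair optimum for all feature maps simultaneously.

We borrow three tools: testing entropy by hashing [Impagliazzo et al., 1989, Goldreich et al., 1999], secret sharing for monotone families [Benaloh and Leichter, 1988], and randomised thresholds obtained by quadratic regularisation [Alabdulmohsin and Lucic, 2021].

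## 2 Fair Repositories

**Rates and objectives** A population $P$ is a law of $(X,A,Y)$, with $X\in\mathcal X$, $A$ in a finite set and $Y\in\{0,1\}$. The features $X$ may or may not include $A$. The *cell* $C=(A,Y)$ takes $k$ values, with frequencies $p_c>0$. Put $\kappa=1/\min_c p_c\ge k$.

A *feature map* is any measurable map $\varphi$ on $\mathcal X$, and we write $Z=\varphi(X)$. A randomised classifier is a function $f(Z)\in[0,1]$. Its *rates* are $r_c(f)=\mathbb E_P[f(Z)\mid C=c]$. An *objective* is a function $J:[0,1]^k\to\mathbb R$ that is 1-Lipschitz for the sup norm. We write

$$\mathrm{OPT}(\varphi)=\inf_f J(r(f)).$$

This covers constrained problems. The error $\mathrm{err}(r)$ is 1-Lipschitz. Let $\mathcal F\ni0$ be any set of rate vectors deemed fair, such as those satisfying statistical parity, the 80% rule, equal opportunity or equalised odds [Hardt et al., 2016]. For $\gamma\in(0,1]$ take

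$$J(r)=\tfrac12\big(\gamma\,\mathrm{err}(r)+\mathrm{dist}_\infty(r,\mathcal F)\big).\tag{1}$$

If $J(r)\le\mathrm{OPT}(\varphi)+\gamma^2/2$, then $r$ is within $2\gamma$ of $\mathcal F$. Its error also exceeds the least error of a fair classifier on $\varphi$ by at most $\gamma$.

**Repositories** A *repository* is a law $Q$ of records $(R,X,U,Y')$. Here $Y'\in\{-1,1\}$ is the published label and $U\in[0,1]$ is a seed for randomised decisions. The *context* $R$ is a list of points of $\mathcal X$ together with a bit string, and may be empty. We write $\varphi(R)$ for the context with $\varphi$ applied to each point.

A *predictor* for $\varphi$ is a map $h(\varphi(R),Z,U)\in\{0,1\}$, where the value 1 predicts $Y'=1$. It is *$\delta$-accurate* if its error under $Q$ is within $\delta$ of the least error of a predictor for the same $\varphi$. The map itself may be arbitrarily uninformative.

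To deploy $h$, we draw one context from a specified *reference law* and keep it. Each individual gets a fresh uniform seed. This gives an ordinary classifier $h_R(z)=\mathbb E_U\,h(\varphi(R),z,U)$.

**Definition 1.** $Q$ is an **$(\varepsilon,\delta)$-fair repository** for a set of feature maps iff, for every $\varphi$ in the set and every $\delta$-accurate $h$,

$$J(r(h_R))\le\mathrm{OPT}(\varphi)+\varepsilon$$

with probability at least $1-\varepsilon$ over the reference context.

Accuracy is thus measured on the repository, while the conclusion concerns the true population. Without context, this can be impossible even for a publisher who knows $P$.

**Lemma 1.** There is a population with $\mathcal X=\{0,1\}^2$ and two groups with the following property. For every repository without context, some 0-accurate predictor, using either the first column or both columns, fails in one of two ways:

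- its true positive rates differ by more than $1/20$; or
- its error exceeds the least error under equal opportunity, for the same columns, by more than $1/20$.

**Profiles** Let $\pi(z)=(P[C=c\mid Z=z])_c$, and let $\mu_\varphi$ be the law of $\pi(Z)$. Up to the choice of prior, this is the standard measure of Blackwell [1951]. We call any law on the simplex with mean $p$ a *profile*.

Let $\sigma(t)=\min\{1,\max\{0,t\}\}$. Under a profile $\mu$, the classifier $\sigma(\langle\theta,\pi\rangle)$ has rates

$$\rho_c(\mu,\theta)=\mathbb E_\mu[\pi_c\,\sigma(\langle\theta,\pi\rangle)]/p_c .$$

Fix $B\ge1$. Let $\theta(\mu)$ minimise $J(\rho(\mu,\theta))$ over $\|\theta\|_2\le B$, and put

$$d(\mu,\nu)=\sup_{\|\theta\|_2\le B}\|\rho(\mu,\theta)-\rho(\nu,\theta)\|_\infty .$$

**Lemma 2.** For every feature map $\varphi$ and every profile $\nu$,

$$J\big(\rho(\mu_\varphi,\theta(\nu))\big)\le\mathrm{OPT}(\varphi)+\kappa/B+2d(\mu_\varphi,\nu).$$

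A publisher who knew $\mu_\varphi$ could therefore use labels with mean $(\theta_C-U)/(2B)$, for $\theta=\theta(\mu_\varphi)$. The Bayes predictor would be $1\{\langle\theta,\pi\rangle>U\}$, which has the desired rates. It remains to remove the need to know $\mu_\varphi$.

## 3 Relabelling with Checksums

Algorithm 1 produces one record. It has integer parameters $n,K,G,\ell$, with $GK$ dividing $\ell$, and a small step $\tau>0$. Let $W=\{\alpha\in\mathbb N^k:|\alpha|\le n\}$ and $N=|W|$. The context has $m=N\ell$ rows.

> **Algorithm 1** CHECKSUM-RELABEL
>
> 1. Draw $\omega$ uniformly from $\{0,1/G,\dots,(G-1)/G\}$. Set $t_i=\ell(i+\omega)/K$ for $0\le i<K$.
> 2. **for** each $\alpha\in W$, independently, **do**
> 3. &emsp;Draw $\ell$ rows from $P$. Give each row of cell $c$ a hidden bit, equal to 1 with probability $1/4+\tau\alpha_c$. Call these bits $V_\alpha\in\mathbb F_2^\ell$.
> 4. &emsp;Draw $M_\alpha\in\mathbb F_2^{\ell\times\ell}$, $j_\alpha\in\{0,\dots,K-2\}$ and $s_\alpha\in\{0,1\}$ uniformly.
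> 5. &emsp;Let $b_\alpha$ agree with $M_\alpha V_\alpha$ on its first $t_{j_\alpha+s_\alpha}$ bits and be uniform on the rest.
> 6. **end for**
> 7. Let $R$ consist of $\omega$, the $X$-parts of all these rows, and all pairs $(M_\alpha,b_\alpha)$.
> 8. Set $S=(-1)^{\sum_\alpha s_\alpha}$ and $\hat\nu=\nu_{\omega,j}$.
> 9. Draw a new row $(X,C)\sim P$ and a uniform $U$. Draw $Y'\in\{-1,1\}$ with mean $S\cdot(\theta(\hat\nu)_C-U)/(2B)$.
> 10. **return** $(R,X,U,Y')$.

The reference law is the law of $R$ when every $b_\alpha$ is instead entirely uniform. Sampling it requires only unlabelled rows.

**Step 8 – The guessed profile** Let $H$ be binary entropy in bits. Given its row's features, a hidden bit of block $\alpha$ has conditional entropy $e_\alpha(\mu_\varphi)$, where

$$e_\alpha(\mu)=\mathbb E_\mu H\big(\tfrac14+\tau\langle\alpha,\pi\rangle\big).$$

The vector $j$ is a random guess of these $N$ entropies. We fix in advance a profile $\nu_{\omega,j}$ satisfying $t_{j_\alpha}\le\ell e_\alpha(\nu_{\omega,j})\le t_{j_\alpha+1}$ for all $\alpha$. If there is none, we take an arbitrary profile.

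**Step 9 – Why wrong guesses cancel** Suppose a Bayes learner is shown a reference context. A true checksum shorter than $\ell e_\alpha$ looks uniform to it, so that hypothesis has likelihood ratio near 1. A longer true checksum would be recognisable, so that hypothesis has likelihood ratio near 0. The sign $S$ subtracts the ratios of two consecutive lengths. The difference is near 1 only when the two lengths bracket the learner's own entropy.

**Lemma 3.** Let $n\ge2$ and $\zeta\in(0,1/2]$. The parameters can be chosen from $k,n,\zeta$ alone so that

$$m\le N^{O(1)}(n/\zeta)^{O(n^2)},\qquad \Gamma:=(2K-2)^N\le(n/\zeta)^{O(n^2N)},$$

and the following holds for every $P$ with frequencies $p$ and every $\varphi$. There are functions $w_\nu$ of $\varphi(R)$, indexed by the finitely many values of $\hat\nu$, such that for every bounded function $F$ of $\varphi(R)$,

$$\mathbb E\big[S\,1\{\hat\nu=\nu\}\,F\big]=\Gamma^{-1}\,\mathbb E_{\rm ref}[w_\nu F].\tag{2}$$

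With reference probability at least $1-\zeta$, some $\nu^*$ satisfies

$$\sum_\nu\big|w_\nu-1\{\nu=\nu^*\}\big|\le\zeta,\qquad \max_{|\alpha|=n}\big|\mathbb E_{\nu^*}\pi^\alpha-\mathbb E_{\mu_\varphi}\pi^\alpha\big|\le\zeta.\tag{3}$$

Here $\pi^\alpha=\prod_c\pi_c^{\alpha_c}$. All constants hidden in $O(\cdot)$ are absolute.

**Guarantees for classifiers:** moments of high enough degree control the distance $d$. This gives our main result.

**Theorem 4 (All Feature Maps).** Fix frequencies $p$, an objective $J$ and $\varepsilon\in(0,1)$. There are parameters for Algorithm 1 and a tolerance $\delta$, with

$$m,\ 1/\delta\ \le\ \exp\big((\kappa/\varepsilon)^{O(k)}\big),$$

such that for every population with frequencies $p$, on any domain, the output law is an $(\varepsilon,\delta)$-fair repository for the set of all feature maps.

**Guarantees for scores:** for least squares, second moments suffice. Now let labels and predictions be real, and measure $\delta$-accuracy by excess squared loss. Fix a linear subspace $\mathcal L\subseteq\mathbb R^k$, and call a score $f$ *fair* if $r(f)\in\mathcal L$. Examples are equal mean scores across groups, either overall or within each class.

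**Theorem 5 (Least Squares).** Fix $p$, $\mathcal L$ and $\varepsilon\in(0,1)$. There is a preprocessor with $(\kappa/\varepsilon)^{O(1)}$ context rows and labels bounded by $(\kappa/\varepsilon)^{O(k^2)}$ with the following property. For every population with frequencies $p$, every $\varphi$ and every $\varepsilon^5/(800\kappa)$-accurate score $h(\varphi(R),Z)$, with reference probability at least $1-\varepsilon$,

$$\mathrm{dist}_2(r(h_R),\mathcal L)\le2\varepsilon,\qquad \mathbb E_P(h_R(Z)-Y)^2\le\inf_{f\text{ fair}}\mathbb E_P(f(Z)-Y)^2+\varepsilon .$$

**Guarantees without context:** when the learner only selects continuous columns, their low-order digits can replace the context. The construction is given in Appendix A.6. In the divergence below, $P$ denotes the law of $(X,U,2Y-1)$.

**Theorem 6 (All Column Sets).** Suppose $X\in\mathbb R^D$ has a density. For every objective $J$ and $\varepsilon\in(0,1)$, there is a repository $Q$ without context, depending on $P$, such that:

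- $\mathrm{KL}(P,Q)\le\log3$;
- $Q$ is $(\varepsilon,\delta)$-fair for all maps $x\mapsto x_T$ with $\emptyset\ne T\subseteq[D]$, where $\delta=(\varepsilon/\kappa)^{O(k)}$ does not depend on $D$.

Table 1: The three repositories.

| Result | Feature maps | Publisher knows | Context rows | $1/\delta$ |
|---|---|---|---|---|
| Theorem 4 | all | $p$ | $\exp((\kappa/\varepsilon)^{O(k)})$ | $\exp((\kappa/\varepsilon)^{O(k)})$ |
| Theorem 5 (real labels) | all | $p$ | $(\kappa/\varepsilon)^{O(1)}$ | $800\kappa/\varepsilon^5$ |
| Theorem 6 | sets of continuous columns | $P$ | 0 | $(\kappa/\varepsilon)^{O(k)}$ |

## 4 Discussion

**What is asked of the learner** Theorems 4 and 5 make no assumption on the quality of $\varphi$. It may come from a misspecified class, and it may itself be trained on the repository. We require only that the same map be applied to every row, and that the remainder of the model be near-optimal given the encoded rows. Fairness then follows from the optimality of that last stage, much as calibration does. The reference context is drawn after training.

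**Why the tower rule is no obstacle** The posterior of a coarse learner is an average of the posterior of a finer one, and this drives Lemma 1. The same rule holds for Algorithm 1: every $w_\nu$ has reference mean zero, whatever $\varphi$ is. That mean is balanced by rare contexts whose checksums the learner recognises as valid. Deployment seldom meets them.

**Comparison with Soen et al. [2020]** Their guarantee is independent of the data and concerns the representation rate of the output distribution. Theorem 4 keeps this independence, apart from the frequencies $p$, and its guarantee concerns predictions on the population. It also applies when the best achievable error is large. One may first balance the cells, as their initial distribution balances the groups. This leaves all rates unchanged and replaces $\kappa$ by $k$.

Their method is practical, and ours is not as it stands. Our constants are large, and the construction for Theorem 6 uses a number of digits exponential in $D$. We do not claim that standard training procedures reach the required tolerances. We also do not know whether the exponential bound of Theorem 4 is necessary.

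## 5 Conclusion and Broader Impact

Given a reference batch, one dataset can make every sufficiently near-Bayes learner act as a near-optimal fair classifier for whichever features it has chosen. Without a batch this can fail on a finite domain, but it remains possible for subsets of continuous columns.

The published labels are designed to steer training and should not be read as facts about individuals. Moreover, the theorems hold for every Lipschitz objective, including discriminatory ones. A dataset can therefore steer models in ways that depend on their features, so auditing it with one model need not reveal its effect on another.

## Appendix

## A Proof of main results

We repeatedly use that a predictor $h$ has error $Q[Y'=1]-\mathbb E_Q[Y'h]$.

### A.1 Proof of Lemma 1

*Proof.* Let $Y=0$ exactly when $X=(1,1)$. Give this point probability $2/3$, split equally between the groups. Put the positives of the first group at $(0,0)$ and $(0,1)$, with probability $1/12$ each. Put the positives of the second group at $(1,0)$, with probability $1/6$.

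Let $Q$ be any law of $(X,U,Y')$. Let $g(x,u)$ be the density of the signed measure $\mathbb E_Q[Y';X=x,U\in du]$ with respect to the sum of Lebesgue measure and the $Q$-law of $U$. Then

$$h=1\{g(x,u)>0\},\qquad h'=1\{g((x_1,0),u)+g((x_1,1),u)>0\}$$

are 0-accurate for both columns and for the first column, respectively. Suppose neither fails, and put $\varepsilon=1/20$.

With both columns, a perfect classifier exists and satisfies equal opportunity. So $h$ has error at most $\varepsilon$. With probability at least $1-12\varepsilon$ over a uniform seed, it therefore accepts both $(0,0)$ and $(0,1)$. For those seeds $h'$ accepts $x_1=0$. Writing $f_0,f_1$ for the acceptance probabilities of $h'$, we get $f_0\ge1-12\varepsilon=0.4$.

The true positive rates of $h'$ are $f_0$ and $f_1$, and its error is $1/3-f_0/6+f_1/2$. The least error under $f_0=f_1$ is $1/3$. Since $f_1\ge f_0-\varepsilon$, we obtain $f_0/3-\varepsilon/2\le\varepsilon$. Thus $f_0\le0.225$, a contradiction. □

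### A.2 Proof of Lemma 2

*Proof.* Let $\Psi(t)=\max_{a\in[0,1]}(at-a^2/2)$. This function is convex, with $\Psi'=\sigma$ and $0\le\Psi(t)\le|t|$. Given a classifier $f$, consider

$$\theta\mapsto\mathbb E\,\Psi(\langle\theta,\pi\rangle)-\mathbb E[f\,\langle\theta,\pi\rangle]+\frac{\|\theta\|_2^2}{2B^2}.$$

It vanishes at 0 and is at least $-1/2+\|\theta\|_2^2/(2B^2)$. Hence it has a minimiser $\theta$ with $\|\theta\|_2\le B$.

At the minimiser, $\mathbb E[\pi\,\sigma(\langle\theta,\pi\rangle)]-\mathbb E[\pi f]=-\theta/B^2$. Since $r_c(f)=\mathbb E[\pi_cf]/p_c$, this gives $\|\rho(\mu_\varphi,\theta)-r(f)\|_\infty\le\kappa/B$. With $d=d(\mu_\varphi,\nu)$,

$$J(\rho(\mu_\varphi,\theta(\nu)))\le J(\rho(\nu,\theta(\nu)))+d\le J(\rho(\nu,\theta))+d\le J(r(f))+\kappa/B+2d .$$

Take the infimum over $f$. □

### A.3 Proof of Lemma 3

*Proof.* Set

$$\tau=\frac{\zeta}{4n\,(n+1)!\,4^{n+1}},\quad K=\Big\lceil\frac{2(2/\tau)^n}{\zeta}\Big\rceil,\quad G=\Big\lceil\frac{2N}{\zeta}\Big\rceil,\quad g=\frac1{2GK},\quad\eta=\frac{\zeta}{4NK}.$$

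Let $\ell$ be the least multiple of $GK$ that is at least $8g^{-2}\ln(40N^2K^2/\zeta^2)$. Then $K\le(n/\zeta)^{O(n^2)}$, and the size bounds follow.

We have $n\tau\le1/16$, so every $e_\alpha(\mu)$ lies in $[H(1/4),H(5/16)]\subset[0.8,0.9]$. As $K\ge20$, it follows that $t_0<\ell e_\alpha(\mu)<t_{K-1}$.

**Likelihood ratios.** Condition on $\omega$. In block $\alpha$, the learner sees $\mathbf Z=(Z_1,\dots,Z_\ell)$, $M_\alpha$ and $b_\alpha$. Let $q(v)=\Pr[V_\alpha=v\mid\mathbf Z]$. When the first $t_i$ checksum bits are valid, this view has density

$$L_{\alpha,i}=2^{t_i}\sum_v q(v)\,1\{M_\alpha v\text{ and }b_\alpha\text{ agree on their first }t_i\text{ bits}\}$$

with respect to its reference law.

Each pair $(j,s)$ has probability $1/\Gamma$, and the blocks are independent. Summing over $s$ proves (2) with

$$w_\nu=\sum_{j:\ \nu_{\omega,j}=\nu}\ \prod_{\alpha\in W}\big(L_{\alpha,j_\alpha}-L_{\alpha,j_\alpha+1}\big).\tag{4}$$

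**Each ratio is near 0 or 1.** Fix $\alpha$ and $i$. Write $L=L_{\alpha,i}$, $t=t_i$ and $e=e_\alpha(\mu_\varphi)$. We claim that if $|t/\ell-e|\ge g$, then

$$\Pr_{\rm ref}\big[\,|L-1\{t<\ell e\}|>\eta\,\big]\le5\exp(-\ell g^2/8)/\eta.\tag{5}$$

Call $v$ *typical* if $|-\log_2q(v)-\ell e|\le\ell g/2$. Let $a(\mathbf Z)$ be the $q$-mass of the atypical strings. The variable $-\log_2q(V_\alpha)$ is a sum of $\ell$ independent terms in $[0,2]$, each with mean $e$. Hoeffding's inequality gives $\mathbb E\,a\le2\exp(-\ell g^2/8)$.

Split $L=L'+L''$ into its typical and atypical parts. Under the reference law, the agreement events for different $v$ have probability $2^{-t}$ and are pairwise independent. Thus $\mathbb E[L'\mid\mathbf Z]=1-a$ and $\mathbb E[L''\mid\mathbf Z]=a$.

- Suppose $t\le\ell(e-g)$. Then $\mathrm{Var}(L'\mid\mathbf Z)\le2^t\sum_{v\text{ typical}}q(v)^2\le2^{-\ell g/2}$. Hence $\mathbb E|L-1|\le2\,\mathbb E\,a+2^{-\ell g/4}$, and Markov's inequality gives (5).
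- Suppose $t\ge\ell(e+g)$. There are at most $2^{\ell(e+g/2)}$ typical strings, so $\Pr[L'\ne0]\le2^{-\ell g/2}$. Also $\Pr[L''>\eta]\le\mathbb E\,a/\eta$. This again gives (5).

**One guess survives.** As $i$ and $\omega$ vary, the numbers $t_i/\ell$ are distinct points of a grid with spacing $2g$. For each $\alpha$, at most one value of $\omega$ therefore puts a threshold at distance less than $g$ from $e_\alpha(\mu_\varphi)$. These values of $\omega$ have total probability at most $N/G\le\zeta/2$.

For any other $\omega$, a union bound on (5) shows that all $NK$ ratios are within $\eta$ of their indicators, except with probability $\zeta/2$.

On this event, let $j^*_\alpha$ satisfy $t_{j^*_\alpha}<\ell e_\alpha(\mu_\varphi)<t_{j^*_\alpha+1}$. The vector $(L_{\alpha,i}-L_{\alpha,i+1})_i$ is within $\ell_1$ distance $2K\eta$ of the unit vector at $j^*_\alpha$. The tensor product of these $N$ vectors is therefore within

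$$(1+2K\eta)^N-1\le\exp(\zeta/2)-1\le\zeta$$

of the unit vector at $j^*$. By (4), the first part of (3) holds with $\nu^*=\nu_{\omega,j^*}$. Moreover, $\mu_\varphi$ itself satisfies the inequalities defining $\nu_{\omega,j^*}$, so

$$|e_\alpha(\nu^*)-e_\alpha(\mu_\varphi)|\le1/K\quad\text{for all }\alpha\in W.\tag{6}$$

**Entropies determine moments.** For $i\ge2$,

$$H^{(i)}(x)=-\frac{(i-2)!}{\ln2}\Big((-1)^ix^{1-i}+(1-x)^{1-i}\Big).$$

Hence $|H^{(i)}(1/4)|\ge1$, and $|H^{(i)}|\le i!\,4^i$ on $[1/4,1/2]$.

Let $|\alpha|=n$, and list cells $c_1,\dots,c_n$ with each $c$ appearing $\alpha_c$ times. Let $\Delta^\alpha e(\mu)$ be the mixed forward difference of $\alpha'\mapsto e_{\alpha'}(\mu)$ at 0 in these $n$ directions. It is a signed sum of $2^n$ values indexed by $W$. It also equals

$$\tau^n\,\mathbb E_\mu\Big[\pi^\alpha\int_{[0,1]^n}H^{(n)}\Big(\tfrac14+\tau\sum_iu_i\pi_{c_i}\Big)du\Big].$$

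Consequently, for every profile $\mu$,

$$\big|\tau^{-n}\Delta^\alpha e(\mu)-H^{(n)}(\tfrac14)\,\mathbb E_\mu\pi^\alpha\big|\le n\tau\,(n+1)!\,4^{n+1}=\zeta/4 .$$

Apply this to $\nu^*$ and $\mu_\varphi$, and use (6). Their moments differ by at most $(2/\tau)^n/K+\zeta/2\le\zeta$. □

### A.4 Proof of Theorem 4

*Proof.* Apply Lemma 3 with

$$B=\frac{4\kappa}\varepsilon,\quad\gamma=\frac{\varepsilon}{20\kappa},\quad n=\Big\lceil\Big(\frac{32\kappa B}{\varepsilon}\Big)^2\Big\rceil,\quad\zeta=\min\Big\{\frac{\varepsilon}{8\kappa k^n},\frac{\gamma}{2B}\Big\}.$$

Put $\delta=\varepsilon\gamma^2/(4B\Gamma)$. Since $n=O(\kappa^4/\varepsilon^4)$ and $N\le(n+1)^k$, the bounds on $m$ and $1/\delta$ hold.

Fix $P$, $\varphi$ and a $\delta$-accurate $h$. Define

$$g=\sum_\nu w_\nu(\varphi(R))\,\big(\langle\theta(\nu),\pi(Z)\rangle-U\big).$$

The last row and the seed are independent of the rest of the construction. So (2) gives $\mathbb E_Q[Y'h']=\mathbb E_{\rm ref}[gh']/(2B\Gamma)$ for every predictor $h'$. On the right, $Z$ follows the population and $U$ is uniform.

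Thus $1\{g>0\}$ is optimal, and $\delta$-accuracy gives

$$\mathbb E_{\rm ref}\big[\,|g|\cdot1\{h\ne1\{g>0\}\}\,\big]\le\varepsilon\gamma^2/2 .$$

By Markov's inequality, the same expectation conditional on $R$ is at most $\gamma^2$ with probability at least $1-\varepsilon/2$. Since $\zeta\le\varepsilon/2$, both this bound and (3) hold with probability at least $1-\varepsilon$. Fix such a context, and put $\theta^*=\theta(\nu^*)$.

**The predictor follows $\theta^*$.** By (3),

$$|g-(\langle\theta^*,\pi\rangle-U)|\le2B\zeta\le\gamma .$$

The event $|\langle\theta^*,\pi\rangle-U|\le2\gamma$ has probability at most $4\gamma$. Outside it, $|g|>\gamma$ and $g$ has the sign of $\langle\theta^*,\pi\rangle-U$. Hence $h$ differs from $1\{\langle\theta^*,\pi\rangle>U\}$ with probability at most $4\gamma+\gamma^2/\gamma=5\gamma$. Therefore

$$\|r(h_R)-\rho(\mu_\varphi,\theta^*)\|_\infty\le5\kappa\gamma=\varepsilon/4 .$$

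**The profile $\nu^*$ is close to $\mu_\varphi$.** For $\|\theta\|_2\le B$, let $F(\pi)=\pi_c\,\sigma(\langle\theta,\pi\rangle)/p_c$. This function takes values in $[0,\kappa]$ and is $2\kappa B$-Lipschitz for the Euclidean norm. Its Bernstein polynomial is

$$\sum_{|\alpha|=n}F(\alpha/n)\binom n\alpha\pi^\alpha .$$

A multinomial vector $\alpha$ with parameters $(n,\pi)$ satisfies $\mathbb E\|\alpha/n-\pi\|_2^2\le1/n$. So this polynomial is within $2\kappa B/\sqrt n$ of $F$. The multinomial coefficients sum to $k^n$, and (3) gives

$$d(\mu_\varphi,\nu^*)\le4\kappa B/\sqrt n+\kappa k^n\zeta\le\varepsilon/4 .$$

Lemma 2 now yields $J(r(h_R))\le\mathrm{OPT}(\varphi)+\varepsilon/4+\varepsilon/2+\varepsilon/4$. □

### A.5 Proof of Theorem 5

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. For a square-integrable score $f$, define

$$\mathcal J(f)=\mathbb E_P(f(Z)-Y)^2+\varepsilon^{-2}\|\Pi r(f)\|_2^2 .$$

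Its minimum $\mathcal J^*$ is at most the least loss of a fair score, which is at most 1. It suffices to prove $\mathcal J(h_R)\le\mathcal J^*+\varepsilon$.

**Second moments suffice.** Let $y_c\in\{0,1\}$ be the label of cell $c$. The first-order condition shows that the minimiser is $f^*=\langle\theta,\pi\rangle$, where

$$\theta_c=y_c-\varepsilon^{-2}(\Pi r(f^*))_c/p_c .$$

Since $\|\Pi r(f^*)\|_2\le\varepsilon$, we have $\|\theta\|_2\le B:=2\kappa/\varepsilon$.

Writing $\Sigma=\mathbb E[\pi\pi^\top]$, for any $\theta$ we have

$$\mathcal J(\langle\theta,\pi\rangle)=\langle p,y\rangle-2\theta^\top\Sigma y+\theta^\top\Sigma\theta+\varepsilon^{-2}\|\Pi\,\mathrm{diag}(p)^{-1}\Sigma\theta\|_2^2 .$$

Redefine $\theta(\nu)$ as a minimiser of this expression over $\|\theta\|_2\le B$, with $\Sigma$ computed under $\nu$. Every such $\Sigma$ has operator norm at most 1. Changing its entries by at most $\zeta$ changes the expression by at most $5kB^2\kappa^2\zeta/\varepsilon^2$ on this ball.

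Choose $\zeta=(\varepsilon/\kappa)^{O(1)}$ so that

$$10kB^2\kappa^2\zeta/\varepsilon^2\le\varepsilon/3,\qquad4B\zeta\le\varepsilon^2/(10\sqrt{2\kappa}),\qquad\zeta\le\varepsilon/4 .$$

Apply Lemma 3 with $n=2$, so that $N=O(k^2)$. Whenever (3) holds, the score $\bar f=\langle\theta(\nu^*),\pi\rangle$ satisfies $\mathcal J(\bar f)\le\mathcal J^*+\varepsilon/3$.

**The repository.** Draw $(X,C)\sim P$, and then proceed as follows.

- With probability $1-\zeta^2$, attach a reference context and set $Y'=0$.
- Otherwise, generate $(R,S,\hat\nu)$ by Algorithm 1 and set $Y'=S\,\Gamma\,\theta(\hat\nu)_C/\zeta^2$.

The bounds on the context and the labels follow from Lemma 3.

The law of $\varphi(R)$ has density $q=1-\zeta^2+\zeta^2q'$ with respect to the reference law, where $q'\ge0$ has mean 1. By (2), the regression function is

$$f_Q=q^{-1}\sum_\nu w_\nu\langle\theta(\nu),\pi\rangle .$$

We always have $q\ge1/2$. By Markov's inequality, $|q-1|\le\zeta$ except with probability $\zeta$. When this bound and (3) both hold, $|f_Q-\bar f|\le4B\zeta$.

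**Accurate scores.** Let $\delta=\varepsilon^5/(800\kappa)$. A $\delta$-accurate $h$ satisfies $\mathbb E_Q(h-f_Q)^2\le\delta$, so $\mathbb E_{\rm ref}(h-f_Q)^2\le2\delta$. Conditional on $R$, this expectation is at most $4\delta/\varepsilon$, except with probability $\varepsilon/2$. With probability at least $1-\varepsilon$, therefore,

$$\|h_R-\bar f\|_{L^2(P)}\le2\sqrt{\delta/\varepsilon}+4B\zeta\le\varepsilon^2/(5\sqrt{2\kappa}).$$

Finally, $\sqrt{\mathcal J}$ is the norm of an affine function of $f$. Since $\|r(f)\|_2^2\le\kappa\,\mathbb E f^2$, it is $(\sqrt{2\kappa}/\varepsilon)$-Lipschitz on $L^2(P)$. Thus

$$\mathcal J(h_R)\le\big(\sqrt{\mathcal J^*+\varepsilon/3}+\varepsilon/5\big)^2\le\mathcal J^*+\varepsilon .\qquad\square$$

### A.6 Proof of Theorem 6

*Proof.* Let $\bar P$ be obtained from $P$ by redrawing $X$ uniformly within its cube of an axis-parallel grid. Histograms converge in $L^1$. So for a fine enough grid, each cell's conditional law moves by at most $\varepsilon/8$ in total variation, and the rates of every classifier move by at most $\varepsilon/8$.

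It therefore suffices to reach the optimum under $\bar P$ within $3\varepsilon/4$. Below, $\pi_T$ and $\mu_T$ are the posterior and the profile of $X_T$ under $\bar P$. Set

$$B=4\kappa/\varepsilon,\qquad\eta=(\varepsilon/(24\kappa))^2,\qquad\gamma=\varepsilon/(16\kappa).$$

**A correction that changes rarely along chains.** With $\Psi$ as in A.2, let $\Phi_T(\theta)=\mathbb E\,\Psi(\langle\theta,\pi_T\rangle)$. This function is 1-Lipschitz in $\theta$. By Jensen's inequality it is nondecreasing in $T$ under inclusion.

Let $\mathcal N$ be an $(\eta/3)$-net of the ball of radius $B+1$, with $|\mathcal N|\le(1+6(B+1)/\eta)^k$. Put

$$v(T)=\big(\lfloor3\Phi_T(\theta)/\eta\rfloor\big)_{\theta\in\mathcal N},\qquad\lambda(T)=\|v(T)\|_1 .$$

Then $0\le\lambda(T)\le\Lambda:=3(B+1)|\mathcal N|/\eta\le(\kappa/\varepsilon)^{O(k)}$.

Suppose $v(T)=v(T')$. Then $|\Phi_T-\Phi_{T'}|\le\eta$ on the ball. The derivatives $\partial_c\Phi_T(\theta)=p_c\,\rho_c(\mu_T,\theta)$ are 1-Lipschitz. Comparing finite differences with step $\sqrt\eta$ gives

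$$d(\mu_T,\mu_{T'})\le3\kappa\sqrt\eta=\varepsilon/8 .$$

Choose one representative set for each value of $v$. Let $\theta_T=\theta(\mu_{T'})$, where $T'$ represents $v(T)$. By Lemma 2, the rates $\rho(\mu_T,\theta_T)$ are optimal within $\varepsilon/2$.

If $T\subseteq T'$, then either $\theta_T=\theta_{T'}$ or $\lambda(T')\ge\lambda(T)+1$. Hence the functions

$$a^-(T)=2B(\Lambda-\lambda(T))+B,\qquad a_c^+(T)=a^-(T)+\theta_{T,c}$$

are nonincreasing under inclusion. They take values in $[0,M-1]$, where $M=2B(\Lambda+1)+1$.

**Choosing the audience of a record.** Draw $(X,C)\sim\bar P$. Independently draw $U\in[0,1]$, $Y'\in\{-1,1\}$ and $\xi\in[0,M]$ uniformly. Define a family of nonempty column sets by

$$\mathcal D=\begin{cases}\{T:a_C^+(T)>\xi\}&\text{if }Y'=1,\\ \{T:a^-(T)+U>\xi\}&\text{if }Y'=-1.\end{cases}$$

This family is closed under taking nonempty subsets, and

$$\mathbb E[Y'\,1\{T\in\mathcal D\}\mid X,C,U]=\frac{\theta_{T,C}-U}{2M}.\tag{7}$$

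**Marking the record for all other sets.** Write the relative position of $X_i$ in its grid interval in binary. Reserve disjoint blocks of $\beta=\lceil\log_2(1/\gamma)\rceil$ digits, one for each $T\ni i$.

For each nonempty $T\notin\mathcal D$, independently redraw the $T$-blocks of the columns in $T$, uniformly subject to their XOR being zero. Let $Q'$ be the resulting law of $(X,U,Y')$.

Let $\mathcal E_T$ be the set of $x_T$ whose $T$-blocks have XOR zero. It has $\bar P$-probability $2^{-\beta}\le\gamma$. There are two cases.

- If $T\notin\mathcal D$, then $X_T\in\mathcal E_T$.
- If $T\in\mathcal D$, then $T$ contains no nonempty $T'\notin\mathcal D$. It sees only a proper subset of the blocks in each XOR constraint. All digits of its columns thus remain independent and uniform, as under $\bar P$.

By (7), every bounded $F(x_T,u)$ that vanishes on $\mathcal E_T$ satisfies

$$\mathbb E_{Q'}[Y'F]=\frac1{2M}\,\mathbb E_{\bar P}\big[(\langle\theta_T,\pi_T\rangle-U)\,F\big].\tag{8}$$

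**Together.** Let $P^-$ be $P$ with its labels reversed, and set $Q=(P+P^-+Q')/3$. Since $Q\ge P/3$, we have $\mathrm{KL}(P,Q)\le\log3$. The first two components cancel in $\mathbb E_Q[Y'F]$.

Put $\delta=\gamma^2/(6M)$, and let $h$ be $\delta$-accurate for $T$. Let $h^*=1\{\langle\theta_T,\pi_T\rangle>U\}$. Replacing $h$ by $h^*$ outside $\mathcal E_T$ reduces the error by at most $\delta$. By (8),

$$\mathbb E_{\bar P}\big[\,|\langle\theta_T,\pi_T\rangle-U|\cdot1\{h\ne h^*,\ X_T\notin\mathcal E_T\}\,\big]\le\gamma^2 .$$

The set $\mathcal E_T$ has probability at most $\gamma$, and the event $|\langle\theta_T,\pi_T\rangle-U|\le\gamma$ has probability at most $2\gamma$. Hence $\bar P[h\ne h^*]\le4\gamma$.

The rates of $h$ under $\bar P$ are therefore within $4\kappa\gamma=\varepsilon/4$ of $\rho(\mu_T,\theta_T)$. So $h$ is optimal under $\bar P$ within $3\varepsilon/4$, as required. □
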